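\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\p}{\partial}
\newcommand{\C}{\mathbf C}
\DeclareMathOperator{\pole}{pole}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Degrees of differential equations for powers and products of holonomic functions of arbitrary order, with applications to statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the degree of the polynomial coefficients in the minimal differential equation satisfied by all products $f_1^{n_1}\cdots f_s^{n_s}$, where $f_i$ runs over the solutions of a linear differential equation of any order with rational function coefficients. The bound is expressed by the pole orders of these coefficients. For equations of orders $r_i$ and degrees $d_i$ it becomes an explicit linear form in the $d_i$, which is attained by generic equations when the $d_i$ are above an explicit threshold. For a product of two functions we prove the conjectured bound $(r_1r_2-r_1-r_2+2)(d_1r_2+d_2r_1)$, and show that it is attained for all $d_1,d_2\ge1$. We also bound the degrees of equations of non-minimal order, and apply this to sums of beta variables and sums of powers of normal variables.
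\end{abstract}

\noindent
{\it Keywords and phrases:} \
apparent singularity, characteristic function, holonomic function, Newton polygon, symmetric power, symmetric product

\section{Introduction}
\label{sec:intro}

The characteristic function of a sum of independent random variables is a product of powers of characteristic functions. If each factor is holonomic, that is, satisfies a linear differential equation with polynomial coefficients, then so is the product. The largest degree of the coefficients, called the \emph{degree} of the equation, becomes the order of the equation for the density after a Fourier transform. Together with the order, it also measures the size of the equation that has to be computed.

Marumo, Oaku and Takemura \cite{MOT} studied $f^n$ for a solution $f$ of a second-order equation. They constructed an equation of order $n+1$ (see also \cite{BMW}) and found its exponents. They bounded its degree when the given coefficients are Laurent polynomials subject to certain inequalities, and they asked for an extension to general holonomic functions.

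For an equation of order $r$ and degree $d$, the minimal equation for the $n$-th powers of its solutions has order at most $N=\binom{n+r-1}{r-1}$. Kauers \cite{Kauers} gave the degree bound $dnN^2$. The best bound known to us is $dnN^2/(n+r-1)$, due to Gaillard \cite{Gaillard}. For products of solutions of two equations he obtained $r_1r_2(d_1r_2+d_2r_1)$, whereas the bound conjectured from experiments is
\begin{equation}
\label{eq:conj}
(r_1r_2-r_1-r_2+2)(d_1r_2+d_2r_1).
\end{equation}
See Section 2.4 of \cite{Gaillard25} and Section 5 of \cite{Gaillard}. To our knowledge the conjecture goes back to Chapter 10 of \cite{Bostan}.

In Section \ref{sec:main} we bound the degree for any product of powers in terms of the pole orders of the given equations. The bound contains that of \cite{MOT} and proves \eqref{eq:conj}. For one equation of order $r\ge2$ and degree $d$ it gives
\begin{equation}
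\label{eq:power}
d\left[\frac{N^2}{2}-\frac12\sum_{j=0}^n\binom{j+r-2}{r-2}^2-\frac{(r-1)nN}{r}+\binom{n+r-2}{r-1}\right].
\end{equation}
We prove that \eqref{eq:power} is the exact degree for a generic equation when $d\ge N-r$, so the factor in brackets cannot be lowered for any $r$ and $n$. For $n=2$, for $r=2$, and for \eqref{eq:conj}, we prove generic equality in all positive degrees.

In Section \ref{sec:applications} we treat sums of beta variables with unequal parameters, and sums of higher powers of normal variables, a problem proposed in \cite{MOT}. Section \ref{sec:discussion} lists what remains open.

\section{Main results}
\label{sec:main}

Theorem \ref{thm:slopes} is the general degree bound. Theorem \ref{thm:degree} makes it explicit in terms of orders and degrees, and Theorem \ref{thm:sharp} gives matching lower bounds.

Let $\p=d/dx$. We fix positive integers $r_i,n_i$ and operators
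\[
L_i=\p^{r_i}+a_{i1}\p^{r_i-1}+\dots+a_{ir_i},\qquad a_{ij}\in\C(x),\qquad i=1,\dots,s.
\]
An \emph{annihilator} is a non-zero operator with polynomial coefficients which kills $f_1^{n_1}\cdots f_s^{n_s}$ for all local solutions $f_i$ of $L_i$. Let $S$ be the annihilator of least order with coprime coefficients, and let $\rho$ be its order. A point of $\C$ is \emph{ordinary} if no $a_{ij}$ has a pole there. The word \emph{generic} means outside a countable union of proper algebraic subsets of the parameter space.

\subsection{The equation for a product of powers}

Let $\Omega$ be the set of arrays $k=(k_{ia})$ of non-negative integers, $1\le i\le s$, $1\le a\le r_i$, with $\sum_ak_{ia}=n_i$ for each $i$. Put
\[
N=|\Omega|=\prod_i\binom{n_i+r_i-1}{r_i-1},\qquad
\nu_i=\frac{n_iN}{r_i}=\sum_{k\in\Omega}k_{ia}.
\]
The set $\Omega$ indexes the monomials of multidegree $n=(n_1,\dots,n_s)$ in $s$ groups of $r_1,\dots,r_s$ variables.

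Introduce variables $y_{ij}$, $0\le j<r_i$, and extend $\p$ to a derivation of $\C(x)[y]$ by
\[
\p y_{ij}=y_{i,j+1}\quad(j<r_i-1),\qquad
\p y_{i,r_i-1}=-\sum_{j=1}^{r_i}a_{ij}y_{i,r_i-j}.
\]
For $l\in\Omega$ write $y^l=\prod y_{i,a-1}^{l_{ia}}$, and put $Y=\prod_iy_{i0}^{n_i}$. Let $Q_m$ be the $N\times(m+1)$ matrix whose columns are the coordinates of $Y,\p Y,\dots,\p^mY$ in the basis $(y^l)$. For $s=1$, $r_1=2$ and $m=N$ this is the matrix of \cite{MOT}. The next two lemmas are standard.

\begin{lemma}
\label{lem:kernel}
{\rm (a)} Let $x_0$ be ordinary and let $\gamma=(\gamma_{ia})$ consist of bases of solutions of the $L_i$ near $x_0$. The row space of $Q_m(x_0)$ consists of the vectors $(F(\gamma)^{(j)}(x_0))_{0\le j\le m}$, where $F$ is a form of multidegree $n$ with constant coefficients.

{\rm (b)} A non-zero polynomial vector $v$ gives an annihilator $\sum_{j=0}^mv_j\p^j$ if and only if $Q_mv=0$. We have $\rho\le N$, and $\rank Q_m=\rho$ for $m\ge\rho-1$.
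\end{lemma}

\begin{proof}
If the $f_i$ have initial values $c=(c_{ij})$ at $x_0$, the $j$-th derivative of $\prod f_i^{n_i}$ at $x_0$ is $\sum_lc^l(Q_m)_{lj}(x_0)$. The vectors $(c^l)_l$ span $\C^N$, and the products $\prod f_i^{n_i}$ span the space of all $F(\gamma)$. This proves (a) and the first assertion of (b). If $\p^jY$ depends linearly on its predecessors over $\C(x)$, then so do all later derivatives, which gives the rest.
\end{proof}

At $\xi\in\C\cup\{\infty\}$ we use the local parameter $t=x-\xi$, or $t=1/x$ if $\xi=\infty$. For a series $u=ct^{-e}+(\text{higher powers})$ with $c\ne0$ we write $\pole_\xi u=e$. This number may be negative, and $\pole_\xi0=-\infty$.

\begin{lemma}
\label{lem:forney}
Let $Q$ be a $\rho\times(m+1)$ matrix over $\C(x)$ of rank $\rho\le m$, with maximal minors $\Delta_J$. Its kernel has a basis of polynomial vectors whose degrees add up to $\sum_{\xi\in\C\cup\{\infty\}}\max_J\pole_\xi\Delta_J$.
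\end{lemma}

\begin{proof}
By Forney \cite{Forney}, every subspace of $\C(x)^{m+1}$ has a polynomial basis whose maximal minors are coprime and have largest degree equal to the sum of the degrees of the basis vectors. For the kernel of $Q$, these minors are the $\Delta_J$ up to signs and a common rational factor. Such a factor does not change the sum over $\xi$.
\end{proof}

We follow \cite{Gaillard} in using such bases to trade order for degree. The new ingredient is the estimate of the minors in Proposition \ref{prop:minor}.

\subsection{A degree bound in terms of pole orders}

\begin{definition}
A rational number $\mu\ge0$ is \emph{admissible} at $\xi$ if $\xi=\infty$, $\mu=0$ or $\mu\ge1$. A \emph{slope sequence} at $\xi$ for $\p^r+a_1\p^{r-1}+\dots+a_r$ is a sequence $\sigma_1\ge\dots\ge\sigma_r$ of admissible numbers such that, with $e_j=\sigma_1+\dots+\sigma_j$ and $\sigma_{r+1}=0$,
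\[
\pole_\xi a_j\le e_j\ \text{ for all }j,\qquad
e_j\in\mathbf Z\ \text{ whenever }\sigma_j>\sigma_{j+1}.
\]
\end{definition}

Thus the points $(j,e_j)$ form a concave polygon with integer vertices lying above the pole orders. One can always take $(e,0,\dots,0)$, where the integer $e\ge0$ bounds all the pole orders.

For each $i$ and $\xi$ choose a slope sequence $(\sigma_{ia}(\xi))_a$ for $L_i$, equal to zero for all but finitely many $\xi$. For $k,k'\in\Omega\cup\{0\}$ put
\[
\delta_\xi(k,k')=\max\{\sigma_{ia}(\xi):k_{ia}\ne k'_{ia}\},\qquad\max\emptyset=0.
\]
Then $\delta_\xi(k,k'')\le\max\{\delta_\xi(k,k'),\delta_\xi(k',k'')\}$. For $\Gamma\subset\Omega$ let $\delta_\xi(\Gamma)$ be the sum of $\delta_\xi(k,k')$ over the unordered pairs in $\Gamma$. Define
\begin{equation}
\label{eq:AD}
A(\xi)=\delta_\xi(\Omega)-\sum_i\nu_i\sum_a(r_i-a)\sigma_{ia}(\xi),\qquad
D(\xi)=\sum_{k\in\Omega}\delta_\xi(k,0).
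\end{equation}

We prepare three lemmas at a fixed point $\xi$, which we drop from the notation. Let $K$ be the field of formal Puiseux series in $t$. Put $K_0=\C[[t]]$, and $K_\mu=\{u\in K:\pole u\le\mu\}$ for $\mu>0$. Define $B_0(u)=1$ and $B_{j+1}(u)=B_j(u)'+uB_j(u)$, so that $z'=uz$ implies $z^{(j)}=B_j(u)z$. Differentiation preserves $K_0$. It raises pole orders by at most one at a finite point and lowers them at $\infty$. Hence
\begin{equation}
\label{eq:B}
\pole B_j(u)\le j\mu\qquad(u\in K_\mu,\ \mu\text{ admissible}).
\end{equation}

The first lemma is the classical construction of formal solutions (cf.\ Chapter 3 of \cite{PS}). We write $[\lambda]_j=\lambda(\lambda-1)\cdots(\lambda-j+1)$.

\begin{lemma}
\label{lem:formal}
Let $(\sigma_a)$ be a slope sequence for $L=\sum_{j=0}^ra_j\p^{r-j}$, where $a_0=1$ and $a_j\in\C((t))$. Let $\bar a_j$ be the coefficient of $t^{-e_j}$ in $a_j$. If the $\bar a_j$ with $j\ge1$ and $e_j\in\mathbf Z$ are generic, there are $u_a\in K_{\sigma_a}$, $1\le a\le r$, such that
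\[
\sum_{j=0}^ra_jB_{r-j}(u_a)=0,\qquad
\pole\det\big(B_j(u_a)\big)_{0\le j<r,\ 1\le a\le r}=\sum_a(r-a)\sigma_a.
\]
\end{lemma}

\begin{proof}
Consider a maximal run $\sigma_{\alpha+1}=\dots=\sigma_\beta=\mu$. The number $e_j+(r-j)\mu$ takes its largest value $E$ exactly for $\alpha\le j\le\beta$, and $e_\alpha,e_\beta$ are integers.

Suppose that $\xi=\infty$ or $\mu>1$, so that differentiation raises pole orders by less than $\mu$. For $u=\lambda t^{-\mu}+\cdots$, the coefficient of $t^{-E}$ in $\sum a_jB_{r-j}(u)$ is $\lambda^{r-\beta}\chi(\lambda)$, where $\chi(\lambda)=\sum_{j=\alpha}^\beta\bar a_j\lambda^{\beta-j}$. Generically $\chi$ has $\beta-\alpha$ distinct non-zero roots. Let $\lambda$ be one of them. Adding $ct^{g-\mu}$ to $u$, with $g>0$, changes the sum by $c\lambda^{r-\beta}\chi'(\lambda)t^{g-E}$ plus higher powers. Successive corrections therefore give a solution in $t^{-\mu}\C[[t^{1/b}]]$, where $b$ is the denominator of $\mu$.

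It remains to treat the slopes $1$ and $0$ at a finite point. Let $\alpha$ and $\beta$ be the numbers of slopes $>1$ and $\ge1$, and let $q=r-\beta$. Then
\[
L(t^\lambda)=t^{\lambda-q-e_\beta}\big(I(\lambda)+O(t)\big),\qquad
I(\lambda)=\sum_{j=\alpha}^\beta\bar a_j[\lambda]_{r-j}=[\lambda]_q\,\chi(\lambda).
\]
Here $\chi$ has degree $\beta-\alpha$ and generic roots, so neither the roots nor their differences are integers. Each root gives a formal solution $t^\lambda(1+\cdots)$ by the Frobenius recursion. Moreover $L$ maps $\C[[t]]$ into $t^{-e_\beta}\C[[t]]$, and $I(j)\ne0$ for integers $j\ge q$. So there are power series solutions whose first $q$ coefficients are arbitrary. Choose $q$ of them with non-zero constant terms and non-zero Wronskian at $t=0$. We take the logarithmic derivatives of all these solutions.

Now expand the determinant by Laplace's rule along the runs. By \eqref{eq:B}, only one term can reach the pole order $\sum(r-a)\sigma_a$. It is the term in which the run $\alpha<a\le\beta$ receives the indices $r-\beta\le j<r-\alpha$. Its leading coefficient is a product of determinants $\det(\lambda_a^j)$ or $\det([\lambda_a]_j)$ over consecutive $j$ and, at a finite point, the above Wronskian. None of these vanishes, by Vandermonde's formula.
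\end{proof}

\begin{lemma}
\label{lem:wronskian}
Let $u_{ia}\in K_{\sigma_{ia}}$ and $U_k=\sum k_{ia}u_{ia}$. If $\Gamma\subset\Omega$ and $J\subset\{0,\dots,m\}$ have $\tau$ elements each, then
\[
\pole\det\big(B_j(U_k)\big)_{k\in\Gamma,\,j\in J}\le\delta(\Gamma)+(m+1-\tau)\sum_{k\in\Gamma}\delta(k,0).
\]
\end{lemma}

\begin{proof}
Note that $U_k-U_{k'}\in K_{\delta(k,k')}$. Write $\|J\|=\sum_{j\in J}j$. Let $\mu$ be admissible and let $U\in K$, with $\delta(k,k')\le\mu$ and $U_k-U\in K_\mu$ for all $k,k'\in\Gamma$. We first show by induction on $\tau$ that
\begin{equation}
\label{eq:cluster}
\pole\det\big(B_j(U_k-U)\big)_{k\in\Gamma,\,j\in J}\le\delta(\Gamma)+\mu\Big(\|J\|-\binom\tau2\Big).
\end{equation}
For $\tau=1$ this is \eqref{eq:B}. Let $\tau\ge2$, fix $k_0\in\Gamma$, and let $\mu_0$ be the largest $\delta(k,k')$ on $\Gamma$.

Take first $(U,\mu)=(U_{k_0},\mu_0)$. If $\mu_0=0$, all entries lie in $K_0$. Otherwise $\delta(k,k')<\mu_0$ is an equivalence relation on $\Gamma$ with at least two classes $C$. Laplace expansion along the classes and the induction hypothesis give the bound
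\[
\sum_C\delta(C)+\mu_0\Big(\|J\|-\sum_C\binom{|C|}2\Big).
\]
This equals the right side of \eqref{eq:cluster}, because the $\binom\tau2-\sum\binom{|C|}2$ pairs from different classes have $\delta=\mu_0$.

For general $(U,\mu)$, Leibniz's rule gives
\[
B_j(U_k-U)=\sum_{j'\le j}\binom j{j'}B_{j-j'}(U_{k_0}-U)\,B_{j'}(U_k-U_{k_0}).
\]
In the Cauchy--Binet expansion, the term indexed by a set $J'$ has pole order at most $\mu(\|J\|-\|J'\|)+\delta(\Gamma)+\mu_0(\|J'\|-\binom\tau2)$. Since $\mu_0\le\mu$ and $\|J'\|\ge\binom\tau2$, we obtain \eqref{eq:cluster}.

Now split $\Gamma$ into the sets $\Gamma_g$ on which $\delta(k,0)$ takes the values $\mu_1>\mu_2>\cdots$, and let $\tau_g=|\Gamma_g|$. Expand along these sets and apply \eqref{eq:cluster} with $U=0$. A term with column sets $J_g$ has pole order at most $\sum_g[\delta(\Gamma_g)+\mu_g(\|J_g\|-\binom{\tau_g}2)]$. This is at most its value when $J_1$ consists of the $\tau_1$ largest elements of $\{0,\dots,m\}$, $J_2$ of the next $\tau_2$, and so on. In that case
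\[
\|J_g\|-\binom{\tau_g}2=\tau_g(m+1-\tau)+\tau_g\sum_{g'>g}\tau_{g'}.
\]
The lemma follows, since $\delta(k,k')=\mu_g$ for $k\in\Gamma_g$, $k'\in\Gamma_{g'}$ and $g<g'$.
\end{proof}

The third lemma is needed because $\rho$ may be less than $N$. Put
\[
\omega_{ia}=\sum_{b>a}(\sigma_{ia}-\sigma_{ib}),\qquad
w_{ij}=\sum_{b>r_i-j}\sigma_{ib}\qquad(1\le a\le r_i,\ 0\le j<r_i).
\]
Since $j\sigma_{ia}-w_{ij}=\sum_{b>r_i-j}(\sigma_{ia}-\sigma_{ib})$ and the slopes decrease, we have
\begin{equation}
\label{eq:weights}
j\sigma_{ia}\le\omega_{ia}+w_{ij},\qquad
\sum_a\omega_{ia}+\sum_jw_{ij}=\sum_a(r_i-a)\sigma_{ia}.
\end{equation}
Let $\omega(k)=\sum k_{ia}\omega_{ia}$ and $w(l)=\sum l_{ia}w_{i,a-1}$. For $\Gamma,\Lambda\subset\Omega$ define
\[
\Phi(\Gamma,\Lambda)=\delta(\Gamma)+\sum_{k\in\Gamma}\big(\delta(k,0)-\omega(k)\big)-\sum_{l\in\Lambda}w(l).
\]

\begin{lemma}
\label{lem:count}
If $|\Gamma|=|\Lambda|$, then $\Phi(\Gamma,\Lambda)\le\Phi(\Omega,\Omega)=A(\xi)+D(\xi)$.
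\end{lemma}

\begin{proof}
The equality follows from \eqref{eq:weights}. For $\mu>0$, replace each $\sigma_{ia}$ by $1$ if $\sigma_{ia}>\mu$ and by $0$ otherwise. Integrating the resulting $\delta,\omega,w$ over $\mu$ returns the original ones. So we may assume that all $\sigma_{ia}$ are $0$ or $1$.

Call $(i,a)$ \emph{marked} if $\sigma_{ia}=1$, and let $q_i$ be the number of unmarked indices in the $i$-th group. Then $\omega_{ia}$ is $q_i$ for marked indices and $0$ for the others, and $w_{ij}=\max\{j-q_i,0\}$. Split $\Omega$ into \emph{blocks} according to the values of the marked coordinates. The function $\omega$ is constant on each block, and $\delta(k,k')=1$ exactly for elements of different blocks.

Give labels $1,2,\dots$ to the elements of the block whose marked coordinates all vanish, if there is such a block. Give labels $\omega,\omega+1,\dots$ to the elements of every other block. Let $b_1\le\dots\le b_N$ be all the labels, and let $c_1\le\dots\le c_N$ be the values of $w$ on $\Omega$. Suppose that $\Gamma$ has $\tau$ elements, $\tau_0$ in the first block and $\tau_1,\tau_2,\dots$ in the others. Then
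\[
\delta(\Gamma)+\sum_{k\in\Gamma}\delta(k,0)=\binom{\tau+1}2-\binom{\tau_0+1}2-\sum_{g\ge1}\binom{\tau_g}2.
\]
Hence $\Phi(\Gamma,\Lambda)\le\sum_{j=1}^\tau(j-b_j-c_j)$, with equality for $\tau=N$. It suffices to prove $b_j+c_j\le j$. Let $N_0$ be the number of $l\in\Omega$ with $w(l)=0$. We use three facts.

(1) \emph{Every integer from $1$ to $b_N$ is a label.} Take a block with $\omega>0$. It has a positive marked coordinate in a group with $q_i\ge1$. Moving one unit from this coordinate to the unmarked coordinates of the group gives a block of weight $\omega-q_i$ with at least $q_i$ elements. Its largest label is at least $\omega-1$. The claim follows by induction on $\omega$.

(2) \emph{Every integer from $0$ to $c_N$ is a value of $w$.} Indeed, replacing a factor $y_{ij}$ of $y^l$ with $j>q_i$ by $y_{i,j-1}$ lowers $w$ by one.

(3) \emph{We have $b_N\le N_0$.} The labels of a block depend only on the sum of its marked coordinates in each group. So every label occurs on some $k$ with $k_{ia}=0$ for all marked $(i,a)$ with $a\ge2$. There are $N_0$ such $k$, since both numbers count the monomials of multidegree $n$ in groups of $\min\{q_i+1,r_i\}$ variables. Now apply (1).

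If $c_j=0$, then $b_j\le j$ by (1). If $c_j\ge1$, then $j\ge N_0+c_j\ge b_j+c_j$ by (2) and (3).
\end{proof}

\begin{proposition}
\label{prop:minor}
For $m\ge\tau$, every $\tau\times\tau$ minor of $Q_m$ has pole order at $\xi$ at most
\[
\min\{A(\xi),(\tau-1)D(\xi)\}+(m+1-\tau)D(\xi).
\]
Furthermore $\pole_\xi\det Q_{N-1}\le A(\xi)$.
\end{proposition}

\begin{proof}
The entries of $Q_m$ are polynomials in the $a_{ij}$ and their derivatives. Vary the coefficients $\bar a_{ij}$ of Lemma \ref{lem:formal} and keep the other Laurent coefficients fixed. Each Laurent coefficient of a minor is a polynomial in these parameters, so it suffices to treat generic values. Let $u_{ia}$ be given by Lemma \ref{lem:formal}.

Define new variables $z_{ia}$ over $K$ by $y_{ij}=\sum_aB_j(u_{ia})z_{ia}$. The derivation given by $\p z_{ia}=u_{ia}z_{ia}$ acts on the $y_{ij}$ as prescribed, so it is our derivation. Therefore
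\begin{equation}
\label{eq:diagonal}
\p^jY=\sum_{k\in\Omega}M_kB_j(U_k)z^k,
\end{equation}
where the $M_k$ are products of multinomial coefficients.

By \eqref{eq:B}, \eqref{eq:weights} and Lemma \ref{lem:formal}, the matrix $(t^{\omega_{ia}+w_{ij}}B_j(u_{ia}))_{j,a}$ has no poles, and its determinant has pole order exactly $0$. Its inverse has no poles either. Thus $t^{-\omega_{ia}}z_{ia}$ is a combination of the $t^{w_{ij}}y_{ij}$ with coefficients free of poles. Consequently the coefficient of $y^l$ in $z^k$ has pole order at most $-\omega(k)-w(l)$.

Apply the Cauchy--Binet formula to \eqref{eq:diagonal}. By Lemma \ref{lem:wronskian}, a minor with row set $\Lambda$ has pole order at most
\[
\max_{|\Gamma|=\tau}\Big[\Phi(\Gamma,\Lambda)+(m-\tau)\sum_{k\in\Gamma}\delta(k,0)\Big].
\]
For $\tau=N$ and $m=N-1$ this is $A(\xi)$. For $m\ge\tau$ the second summand is at most $(m-\tau)D(\xi)$. The first is at most $A(\xi)+D(\xi)$ by Lemma \ref{lem:count}. It is also at most $\tau D(\xi)$, because $\omega,w\ge0$ and $\delta(k,k')\le\delta(k,0)+\delta(k',0)$.
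\end{proof}

\begin{theorem}
\label{thm:slopes}
For any operators $L_i$ and any choice of slope sequences, let $A$ and $D$ be the sums of $A(\xi)$ and $D(\xi)$ over $\xi\in\C\cup\{\infty\}$. For every $m\ge\rho$ there is an annihilator of order at most $m$ and degree at most
\begin{equation}
\label{eq:curve}
D+\frac{\min\{A,(\rho-1)D\}}{m+1-\rho}.
\end{equation}
In particular $\deg S\le A+D$, and some annihilator has degree at most $D$.
\end{theorem}

\begin{proof}
Choose $\rho$ independent rows of $Q_m$. They have the same kernel as $Q_m$, of dimension $m+1-\rho$. By Lemma \ref{lem:forney} and Proposition \ref{prop:minor}, this kernel has a polynomial basis whose degrees add up to at most $\min\{A,(\rho-1)D\}+(m+1-\rho)D$. Take a basis vector of least degree. The last two assertions are the cases $m=\rho$ and $m$ large, since degrees are integers.
\end{proof}

\begin{corollary}
\label{cor:second}
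For the $n$-th powers of the solutions of any second-order equation over $\C(x)$,
\[
\deg S\le\sum_{\xi\in\C\cup\{\infty\}}\big(n\sigma_1(\xi)+\sigma_2(\xi)\big).
\]
\end{corollary}

\begin{proof}
Distinct elements of $\Omega$ differ in both coordinates, and $\nu_1=\binom{n+1}2$. Hence $A(\xi)=0$ and $D(\xi)=n\sigma_1(\xi)+\sigma_2(\xi)$.
\end{proof}

\begin{remark}
The degree theorem of \cite{MOT} concerns $\p^2-b_1\p-b_0$, where $b_j$ is a Laurent polynomial with lowest and highest exponents $m_j$ and $M_j$. It assumes $m_1\le-1\le M_1$, $m_0\ge2m_1$ and $M_0\le2M_1$. Take the slopes $(-m_1,\max\{m_1-m_0,0\})$ at $0$. At $\infty$ take $(M_1,\max\{M_0-M_1,0\})$ if $M_1\ge0$, and $(0,0)$ otherwise. Corollary \ref{cor:second} then gives
\[
\max\{M_0+(n-1)M_1,\,nM_1,\,0\}-\min\{m_0,m_1\}-(n-1)m_1,
\]
which is exactly the bound of \cite{MOT}. The corollary also covers equations outside that theorem. For Airy's operator $\p^2-x$, the slopes $(1/2,1/2)$ at $\infty$ give $\deg S\le(n+1)/2$.
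\end{remark}

\subsection{Equations of given order and degree}

Let $L_i=p_i^{-1}P_i$, where $P_i$ has polynomial coefficients of degree at most $d_i$ and leading coefficient $p_i$. Let $H_{i\kappa}$ be the number of $k\in\Omega$ with $k_{i1}=\kappa$, and put
\begin{equation}
\label{eq:constants}
A_i=\frac12\Big(N^2-\sum_{\kappa=0}^{n_i}H_{i\kappa}^2\Big)-(r_i-1)\nu_i,\qquad
D_i=N-H_{i0}=\frac{n_iN}{n_i+r_i-1}.
\end{equation}

\begin{theorem}
\label{thm:degree}
For all such $P_1,\dots,P_s$, the conclusions of Theorem \ref{thm:slopes} hold with $A=\sum d_iA_i$ and $D=\sum d_iD_i$. In particular
\[
\deg S\le\sum_{i=1}^sd_i(A_i+D_i).
\]
\end{theorem}

\begin{proof}
Use the slope sequences $(e_i(\xi),0,\dots,0)$, where $e_i(\xi)$ is the multiplicity of $\xi\in\C$ as a zero of $p_i$, and $e_i(\infty)=d_i-\deg p_i$. Then $\sum_\xi e_i(\xi)=d_i$. The number $\delta_\xi(k,k')$ is at most the sum of the $e_i(\xi)$ over those $i$ with $k_{i1}\ne k'_{i1}$. There are $(N^2-\sum_\kappa H_{i\kappa}^2)/2$ pairs in $\Omega$ with $k_{i1}\ne k'_{i1}$. Hence $A(\xi)\le\sum e_i(\xi)A_i$ and $D(\xi)\le\sum e_i(\xi)D_i$. Finally, \eqref{eq:curve} is non-decreasing in $A$ and $D$.
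\end{proof}

\begin{corollary}
For $s=2$ and $n_1=n_2=1$, the degree of $S$ is at most \eqref{eq:conj}. For $s=1$ and $r_1\ge2$ it is at most \eqref{eq:power}.
\end{corollary}

\begin{proof}
In the first case $H_{10}=(r_1-1)r_2$ and $H_{11}=\nu_1=r_2$. Thus $A_1=r_2(r_1-1)(r_2-1)$ and $D_1=r_2$, and symmetrically for $i=2$. In the second case $H_{1\kappa}=\binom{n-\kappa+r-2}{r-2}$.
\end{proof}

\begin{example}
With $D=\sum d_iD_i$, the bound of \cite{Gaillard} is $mD/(m+1-\rho)$. This is \eqref{eq:curve} with $(\rho-1)D$ in place of the minimum. For one equation of degree $d$ with $\rho=N$, the bounds on $\deg S$ compare as follows.
\[
\begin{array}{c|ccc}
(r,n)&\text{Kauers \cite{Kauers}}&\text{Gaillard \cite{Gaillard}}&\text{Theorem \ref{thm:degree}}\\ \hline
(2,n)&n(n+1)^2d&n(n+1)d&nd\\
(3,2)&72d&18d&6d\\
(3,3)&300d&60d&21d\\
(4,2)&200d&40d&16d
\end{array}
\]
For fixed $r\ge3$ and $n\to\infty$, the three bounds are asymptotic to $ndN^2$, $dN^2$ and $dN^2/2$.
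\end{example}

\subsection{Optimality of the bounds}

We obtain lower bounds by counting the zeros of the leading coefficient of $S$. As in the classical Fuchs relation, a Wronskian counts the apparent singularities. The difficulty is to show that its zeros do not cancel against the other maximal minors of $Q_N$.

The next lemma serves this purpose. Its proof is a tangent space argument in the manner of Terracini's lemma. See \cite{CM} for the related fact that a general curvilinear scheme imposes independent conditions on forms. Let $X$ be the variety of arrays $\gamma=(\gamma_{ia})$ with entries in $\C[t]/(t^{N+1})$ such that, for each $i$, the Wronskian of $\gamma_{i1},\dots,\gamma_{ir_i}$ is non-zero at $t=0$.

\begin{lemma}
\label{lem:codim}
The set of $\gamma\in X$ such that $F(\gamma)\equiv0\pmod{t^{N+1}}$ for some non-zero form $F$ of multidegree $n$ has codimension at least two.
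\end{lemma}

\begin{proof}
For a multidegree $n'$ with $0\le n_i'\le n_i$, let $N'$ be the number of monomials. Let $X_{n'}\subset X$ be the closed set on which $F\mapsto F(\gamma)\bmod t^{N'+1}$ is not injective on forms of multidegree $n'$. We show by induction on $\sum n_i'$ that $X_{n'}$ has codimension at least two.

If $N'=1$, the only monomial is a product of units, and $X_{n'}$ is empty. Otherwise choose $i$ with $n_i'\ge1$ and $r_i\ge2$. Lower $n_i'$ by one to get a multidegree $n''$, with $N''<N'$ monomials. Suppose that $X_{n'}$ has a component $Z$ of codimension at most one. By induction we can choose a smooth point $\gamma$ of $Z$ outside $X_{n''}$, near which the above linear map has constant rank on $Z$. Let $V\subset\C[t]/(t^{N'+1})$ be its image at $\gamma$, and let $F\ne0$ lie in its kernel.

As $\gamma\notin X_{n''}$, the non-zero forms of multidegree $n''$ have on $\gamma$ exactly $N''$ different orders of vanishing, all in $\{0,\dots,N''\}$. One of them is $0$. Among the linear forms in the $i$-th group there are forms of orders $0$ and $1$. Taking products, we see that each of $0,\dots,N''$ is the order of an element of $V$. Since $\dim V\le N'-1$, there are two integers $g_1<g_2\le N'$ which are not orders of elements of $V$, and both exceed $N''$.

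Choose a non-zero partial derivative $\p F/\p z_{ia}$ in the $i$-th group. It has multidegree $n''$, so its order $e$ on $\gamma$ is at most $N''$. Near $\gamma$ the kernels form a vector bundle on $Z$. Extend $F$ to a local section of it, and differentiate the relation $F(\gamma)\equiv0$. This shows that every tangent vector $\dot\gamma$ of $Z$ satisfies
\[
\sum_{i',a'}\frac{\p F}{\p z_{i'a'}}(\gamma)\,\dot\gamma_{i'a'}\in V.
\]
The tangent space has codimension at most one. It therefore contains a non-zero vector whose only non-zero entry is $\dot\gamma_{ia}=c_1t^{g_1-e}+c_2t^{g_2-e}$. For this vector the sum has order $g_1$ or $g_2$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $P_1,\dots,P_s$ be generic operators of orders $r_i$ and degrees $d_i\ge1$.

{\rm (a)} We have $\rho=N$, and the least degree of an annihilator of any order is exactly $\sum d_iD_i$.

{\rm (b)} We have $\deg S=\sum d_i(A_i+D_i)$ in each of the following cases:
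\begin{enumerate}
\item[\rm (i)] $d_i\ge N-r_i$ for all $i$;
\item[\rm (ii)] $n_1+\dots+n_s=2$;
\item[\rm (iii)] $s=1$ and $r_1=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $A=\sum d_iA_i$, $D=\sum d_iD_i$ and $\Delta=\det Q_{N-1}$. Generically $p_1\cdots p_s$ has $\sum d_i$ simple zeros.

\emph{The zeros of $\Delta$.}
Suppose for a moment that the $L_i$ have constant coefficients and distinct characteristic roots $\lambda_{ia}$. Then \eqref{eq:diagonal} holds with $u_{ia}=\lambda_{ia}$. A linear substitution in the $i$-th group acts on forms of multidegree $n$ with the $\nu_i$-th power of its determinant. Hence
\begin{equation}
\label{eq:constant}
\Delta=c\,\frac{\prod_{\{k,k'\}\subset\Omega}\langle k-k',\lambda\rangle}{\prod_i\prod_{a<b}(\lambda_{ia}-\lambda_{ib})^{\nu_i}},\qquad c\ne0.
\end{equation}
This is a non-zero polynomial in $\lambda$, symmetric in each group, of degree exactly $A_i$ in $\lambda_{i1}$. It therefore has total degree exactly $A_i$ in $a_{i1},\dots,a_{ir_i}$.

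Now regard the coefficients of the $P_i$ as indeterminates, and put $W=\Delta\prod p_i^{A_i}$. The denominator of $\Delta$ is a product of powers of the irreducible polynomials $p_i$. By Proposition \ref{prop:minor}, $\Delta$ generically has pole order at most $A_i$ at the zeros of $p_i$. So $W$ is a polynomial in $x$ and the indeterminates, homogeneous of degree $A_i$ in the coefficients of $P_i$.

Let $W_0$ be the restriction of $W$ to operators with constant coefficients. By the degree count after \eqref{eq:constant}, $W_0$ is not divisible by any leading coefficient. Hence no $p_i$ divides $W$, and generically $W$ and $p_i$ have no common zero.

As $x\to\infty$, the $a_{ij}$ tend to generic constants and their derivatives tend to $0$. So $\Delta(\infty)$ is finite and non-zero by \eqref{eq:constant}. Thus $\rho=N$, and $\Delta$ has exactly $A$ zeros at ordinary points, counted with multiplicity.

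\emph{Proof of {\rm (a)}.}
Let $\xi$ be a zero of $p_i$. It is a regular singular point of $L_i$ with exponents $0,\dots,r_i-2$ and $\alpha$, where generically $\alpha\notin\mathbf Q$. Choose bases of solutions with $\gamma_{i1}\in t^\alpha\C[[t]]$ and all other members holomorphic. Since $\rho=N$, the monomials $\gamma^k$ are linearly independent. Those with $k_{i1}=\kappa$ span a subspace of $t^{\kappa\alpha}\C[[t]]$ with $H_{i\kappa}$ different leading exponents. So the indicial polynomial at $\xi$ of any annihilator has at least $\sum_{\kappa\ge1}H_{i\kappa}=D_i$ non-integer roots.

Suppose that the annihilator has order $m$, and that its leading coefficient vanishes to order $e$ at $\xi$. Its indicial polynomial is a non-zero combination of the $[\lambda]_j$ with $\max\{m-e,0\}\le j\le m$, and so has at most $e$ non-integer roots. Hence $e\ge D_i$. The leading coefficient thus has at least $D$ zeros, with multiplicity, among the zeros of $p_1\cdots p_s$. Together with Theorem \ref{thm:degree}, this proves (a).

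\emph{Proof of {\rm (b)}.}
It remains to find $A$ zeros of the leading coefficient of $S$ at ordinary points. In case (iii) we have $A=0$.

Consider case (i). Solving the equations at an ordinary point $x_0$ identifies $X$ with the product of $\prod GL_{r_i}(\C)$ and the space of jets of the $a_{ij}$ modulo $t^{N+1-r_i}$. By Lemmas \ref{lem:kernel}(a) and \ref{lem:codim}, the condition $\rank Q_N(x_0)<N$ has codimension at least two in this space of jets. Fix $x_0$ and the $p_i$, with $p_i(x_0)\ne0$. The map from the remaining coefficients of the $P_i$ to the jets is linear, and it is surjective because $d_i\ge N-r_i$. Hence the tuples $(x_0,P_1,\dots,P_s)$ with $\prod p_i(x_0)\ne0$ and $\rank Q_N(x_0)<N$ form a set of codimension at least two. Its projection to the space of operators is not dense.

So for generic operators, the vector of signed maximal minors of $Q_N$ is regular and non-zero at every ordinary point. The coefficient vector of $S$ has the same property and is proportional to it. Therefore the leading coefficient of $S$ and $\Delta$ vanish to the same order at every ordinary point, as required.

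Consider case (ii). Here $n=(2)$ or $n=(1,1)$. Exactly $\nu_i$ factors in the numerator of \eqref{eq:constant} are proportional to a given $\lambda_{ia}-\lambda_{ib}$: their number is $r_1+1$ for $n=(2)$, and the order of the other operator for $n=(1,1)$. These factors cancel the denominator. In each remaining factor, $k$ and $k'$ have disjoint supports and coordinate sum $2$. So the pair $\{k,k'\}$ is determined by the line through $k-k'$, and the remaining factors are pairwise non-proportional. As no leading coefficient divides $W_0$, it follows that $W_0$ is square-free.

Every factor $G$ of $W$ is homogeneous in the coefficients of the operators. If $G$ is not constant, it cannot be a polynomial in $x$ alone, since $W_0\ne0$ does not involve $x$. Thus $G$ restricts to a non-constant factor of $W_0$. Hence $W$ is square-free, and generically the $A$ zeros of $\Delta$ are distinct. At each of them, Lemma \ref{lem:kernel}(a) and the independence of the $\gamma^k$ give a non-zero solution of $S$ vanishing to order at least $N$. By the uniqueness theorem for initial values, the leading coefficient of $S$ vanishes there.
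\end{proof}

\begin{remark}
In Theorem \ref{thm:sharp}(b), $A$ counts the apparent singularities of $S$ and $D$ counts the true ones, with multiplicity. The shape of \eqref{eq:curve} thus agrees with the explanation of order--degree curves by desingularization in \cite{CJKS}. The limiting value $D$ is also what the formula for the rank of a Fourier transform \cite{Katz} leads one to expect.
\end{remark}

\section{Applications to statistics}
\label{sec:applications}

In this section the variable of the operators is called $t$, and $\mathrm i=\sqrt{-1}$. Suppose that $s$ distributions have finite moments of all orders, and that their characteristic functions $\phi_i$ are solutions of the $L_i$. Add independent random variables, $n_i$ of them with the $i$-th distribution. The sum has the smooth characteristic function $\prod\phi_i^{n_i}$. Every annihilator kills this function outside a finite set, and hence on the whole real line.

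The Fourier transform exchanges order and degree. By Theorem \ref{thm:slopes}, the law of the sum therefore satisfies a non-zero linear differential equation with polynomial coefficients of order at most $D$. Here and below, the equation holds in the sense of tempered distributions.

\subsection{Sum of beta random variables with unequal parameters}

\begin{proposition}
The density of a sum of independent variables, of which $n_i$ have the distribution $\mathrm{Beta}(\alpha_i,\beta_i)$ for $i=1,\dots,s$, satisfies an equation of order at most $\prod(n_i+1)-1$.
\end{proposition}

\begin{proof}
The characteristic function ${}_1F_1(\alpha_i,\alpha_i+\beta_i;\mathrm it)$ is killed by
\[
\p^2+\Big(\frac{\alpha_i+\beta_i}t-\mathrm i\Big)\p-\frac{\mathrm i\alpha_i}t.
\]
Take the slopes $(1,0)$ at $0$ and zero slopes elsewhere. Then $\delta_0(k,0)=1$ for all $k\in\Omega$ but one, so $D=N-1$.
\end{proof}

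For $s=1$ this is the order $n$ found in \cite{MOT}. For $n_1=\dots=n_s=1$ it is $2^s-1$, whereas the degrees of the equations alone give $s2^{s-1}$.

\subsection{Sum of powers of standard normal random variables}

\begin{proposition}
Let $Z_1,\dots,Z_n$ be independent standard normal variables and let $h\ge3$ be an integer. Put $(r,d)=(h/2,h/2)$ for even $h$, and $(r,d)=(h-1,h)$ for odd $h$. The density of $Z_1^h+\dots+Z_n^h$ satisfies an equation of order at most
\[
\frac d{r-1}\left[\binom{n+r-1}{r-1}-1\right].
\]
\end{proposition}

\begin{proof}
We integrate by parts, as is done in \cite{MOT} for $h=3$. Let $I_j(t)=E[Z_1^j\exp(\mathrm itZ_1^h)]$, $\phi=I_0$ and $\theta=t\p$. Then
\[
I_j'=\mathrm iI_{j+h},\qquad I_1=\mathrm ihtI_{h-1},\qquad I_{j+2}=(h\theta+j+1)I_j\quad(j\ge0).
\]
These relations give
\[
\phi'=\mathrm i\prod_{\substack{0<j<h\\ j\text{ odd}}}(h\theta+j)\,\phi\quad(h\text{ even}),\qquad
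\phi'=-ht\prod_{\substack{0<j<2h\\ j\text{ odd},\ j\ne h}}(h\theta+j)\,\phi\quad(h\text{ odd}).
\]
Both equations have order $r$, and the leading coefficient is a constant times $t^d$. In the monic form, $a_j$ is a constant times $t^{-j}$, except that $a_{r-1}$ has an additional term in $t^{-d}$. So we may take the slopes $(\mu,\dots,\mu,0)$ at $0$, with $\mu=d/(r-1)>1$, and zero slopes elsewhere. Then $D=\mu(N-1)$.
\end{proof}

For $h=3$ we recover the order $3n$ of \cite{MOT}, and for $h=4$ we obtain $2n$. For $h\ge5$ and $n\to\infty$, the bound is asymptotically smaller by the factor $r-1$ than the bound $d\binom{n+r-2}{r-1}$ which follows from \cite{Gaillard}.

\section{Some discussions}
\label{sec:discussion}

The upper bounds of Section \ref{sec:main} hold for all equations, including those with irregular singular points and those with $\rho<N$. By Theorem \ref{thm:sharp}, none of the constants $A_i+D_i$ or $D_i$ can be lowered, for any orders and exponents.

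Three questions are left open. First, when $\sum n_i\ge3$ and some $d_i<N-r_i$, we have not proved in general that the generic degree of $S$ equals the bound. The polynomial \eqref{eq:constant} can then have repeated factors, and the coefficients of the $P_i$ do not fill the space of jets. Second, our lower bounds concern only the two ends of the curve \eqref{eq:curve}, and not the intermediate orders. Third, we have not shown that Theorem \ref{thm:slopes} is attained for every family of slope sequences, nor that the orders in Section \ref{sec:applications} are minimal.

\end{document}
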